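\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PW}{\mathsf{PW}\langle 1\rangle}
\newcommand{\WP}{\mathsf{WP}\langle 1\rangle}
\newcommand{\Sch}{\#\mathsf{Sched}}
\newcommand{\win}{\operatorname{win}}

\title{Approximating Winning Probabilities in One-Dimensional\\ Spatial Voting with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in which the candidates are known points on a line, and each voter's ideal point is drawn independently and uniformly from a given interval. For every $k$-truncated scoring rule with constant $k$, it is known that the possible winners can be found in polynomial time. We ask how likely a possible winner is to win. Our main result is that for every fixed $k$-truncated rule with $k\ge2$ and every $\varepsilon>0$, this probability is NP-hard to approximate within a factor of $2^{(n+m)^{1-\varepsilon}}$, where $n$ and $m$ are the numbers of voters and candidates. This holds already for $2$-approval with equally spaced candidates. We derive it from a result on a classical scheduling problem: for every $p\ge 2$, the number of feasible single-machine schedules of $n$ jobs of length $p$, with release times, deadlines and integer start times, is NP-hard to approximate within $2^{n^{1-\varepsilon}}$. Finally, using recent results on matchings and matroids, we classify all fixed scoring rules that are constant outside their first $k$ and last $t$ positions. The winning probability is computable in polynomial time if $k=0$, is \#P-hard but has an FPRAS if $k=1$, and is NP-hard to approximate if $k\ge2$.
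\end{abstract}

\section{Introduction}

In one-dimensional spatial voting, voters and candidates are points on an axis, such as the political left-right spectrum, and each voter ranks the candidates from the nearest to the farthest. The candidates announce their positions, whereas the position of a voter is usually known only roughly. Imber et al.~\cite{imber} model this by giving each voter an interval that contains her ideal point. A candidate is a \emph{possible winner} if it wins for at least one choice of points from these intervals. The corresponding decision problem is denoted by $\PW$.

Shachnai, Shavitt and Wiese~\cite{ssw} showed that $\PW$ is solvable in polynomial time for every $k$-truncated scoring rule with constant $k$, i.e., whenever a voter gives points only to her $k$ nearest candidates. Examples are $k$-approval, truncated Borda and the Eurovision rule. Their algorithm, like the earlier one for $k$-approval~\cite{imber}, treats the voters as jobs of equal length in a scheduling problem.

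A possible winner may win in most scenarios or in a vanishing fraction of them. To measure this, we draw each ideal point uniformly from its interval and ask for the \emph{winning probability} of a given candidate. We denote this problem by $\WP$. Simulating the election estimates the probability up to a small additive error. However, this says nothing about rare outcomes. To compare two outsiders, or to infer where the voters stand after an unexpected victory, one needs a small \emph{relative} error, or samples conditioned on the outcome.

For voters given by partial orders, a small relative error is out of reach under most rules, simply because it is NP-hard to tell whether the probability is zero~\cite{kenig}. On the line, the algorithm of~\cite{ssw} gives reason to expect more. This raises three questions. (1) Does the tractability of truncated rules extend from deciding whether a candidate can win to approximating its chances? (2) If not, does it extend at least for $k$-approval, where the underlying scheduling problem is the classical one with equal-length jobs? (3) For which rules can the winning probability be approximated? We answer the first two questions negatively, assuming $\mathrm{NP}\ne\mathrm{RP}$, and we settle the third for all \emph{almost constant} rules; see Table~\ref{tab:results}.

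\begin{table}[ht]
\centering
\begin{tabular}{@{}l|ccc@{}}
\toprule
\textbf{Problem} & \textbf{Weighted veto ($k=0$)} & \textbf{Plurality ($k=1$)} & \textbf{$k$-truncated, $k\ge2$}\\
\midrule
$\PW$ & in P \cite{imber} & in P \cite{imber} & in P \cite{ssw}\\[.4em]
$\WP$, exact & in FP [Theorem~\ref{thm:class}] & \#P-hard [Theorem~\ref{thm:class}] & \#P-hard [Theorem~\ref{thm:class}]\\[.4em]
$\WP$, approximate & in FP [Theorem~\ref{thm:class}] & FPRAS [Theorem~\ref{thm:class}] & NP-hard [Theorem~\ref{thm:main}]\\
\bottomrule
\end{tabular}
\caption{Possible winners and winning probabilities for fixed scoring rules on the line. The last two rows hold for every almost constant rule with head length $k$.}
\label{tab:results}
\end{table}

Our main result (Theorem~\ref{thm:main}) is that for \emph{every} fixed $k$-truncated rule with $k\ge2$, it is NP-hard to approximate the winning probability within a factor of $2^{(n+m)^{1-\varepsilon}}$. Here $n$ is the number of voters and $m$ is the number of candidates. Unless $\mathrm{NP}=\mathrm{RP}$, one also cannot sample, even roughly, a random scenario in which the given candidate wins (Corollary~\ref{cor:sample}). For $k$-approval the candidates in our instances are equally spaced. For the other truncated rules we use rational positions with polynomially many bits. The probabilities in the hard instances are positive but exponentially small.

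The core of the proof is a theorem about scheduling. Take $n$ jobs of the same length $p$, with release times and deadlines, on one machine. Feasibility can be decided in polynomial time~\cite{gjst}. For $p=1$ the feasible schedules are bipartite matchings, so their number has a fully polynomial randomized approximation scheme (FPRAS)~\cite{jsv}. We show that for every $p\ge2$ their number is NP-hard to approximate within $2^{n^{1-\varepsilon}}$, even if the time horizon is $O(n)$ (Theorem~\ref{thm:sched}). The exponent is nearly optimal, since for such a horizon a feasibility test already gives a factor of $2^{O(n\log n)}$.

As feasibility is easy, the reduction cannot encode a hard problem by forbidding schedules. It makes the unwanted schedules rare instead. We use a group of four jobs that can be arranged in $2$, $3$ or $5$ ways, depending on whether both, one or neither of two nearby time slots is occupied. Since $2\cdot5>3^2$, this slightly favors agreement between the two slots. Nesting many such groups makes the preference overwhelming, and lets us build long switches with two states. Jobs with long time windows then couple the switches along the edges of an arbitrary graph.

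Finally, we consider all fixed rules that are constant outside the first $k$ and the last $t$ positions, and show that their complexity depends only on whether $k=0$, $k=1$ or $k\ge2$ (Theorem~\ref{thm:class}). The FPRAS and the \#P-hardness in this classification are short consequences of recent preprints~\cite{chenliu,liumeng,openai}. The inapproximability proofs use only the NP-hardness of \textsc{Independent Set}.

\subsection{Related Work}

Konczak and Lang~\cite{konczak} introduced possible winners for preferences given by partial orders. Bachrach et al.~\cite{bachrach} studied the counting version, for which they gave hardness results and an additive approximation by sampling. Hazon et al.~\cite{hazon} considered voters with explicit distributions over rankings. They computed winning probabilities by dynamic programming for a constant number of candidates, and proved \#P-hardness for several rules in general. Kenig and Kimelfeld~\cite{kenig} studied relative error and gave approximation schemes for the probability of \emph{losing}. Imber and Kimelfeld~\cite{imberkim} did so for voters who attend at random. Both works rule out relative approximations of the winning probability in cases where deciding its positivity is NP-hard. In our hard instances a winning scenario is easy to find.

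Imber et al.~\cite{imber} reduced $\PW$ under $k$-approval to scheduling equal-length jobs. Our Lemma~\ref{lem:approval} is a counting version of this correspondence, used in the opposite direction. Shachnai et al.~\cite{ssw} extended the correspondence to truncated rules through shapes scheduling, building on a dynamic program of Baptiste~\cite{baptiste}.

Schedules of unit-length jobs appear in statistics as permutations with interval restrictions~\cite{dgh,djm}. Liu and Meng~\cite{liumeng} recently proved that counting them exactly is \#P-complete, while the algorithm of Jerrum et al.~\cite{jsv} counts them approximately. Approximate counting has since been extended to the common bases of two matroids~\cite{chenliu,openai}. Theorem~\ref{thm:sched} shows that it does not extend to jobs of length two, unless $\mathrm{NP}=\mathrm{RP}$. The general strategy of inflating a count until the optimal solutions of an NP-hard problem dominate it goes back to Jerrum et al.~\cite{jvv}.

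\section{Preliminaries}

\subsection{Spatial Voting}

There are $n$ voters $v_1,\dots,v_n$ and $m$ candidates at distinct rational points of the line. A voter at position $T_j$ ranks the candidates by increasing distance from $T_j$, with ties broken by a fixed order. For every $i$, the first $i$ candidates of such a ranking are consecutive on the line. We write $[r]=\{1,\dots,r\}$.

\subsection{Voting Rules}

Under a positional scoring rule, each voter gives the $i$-th entry of a score vector to her $i$-th candidate. A candidate \emph{wins} if no candidate has a higher total score.

\begin{definition}
A rule is \emph{almost constant} if there are fixed integers $s_1\ge\dots\ge s_k>s_0>s'_1\ge\dots\ge s'_t\ge0$ such that its score vector for $m>k+t$ candidates is
\[
(s_1,\dots,s_k,\;s_0,\dots,s_0,\;s'_1,\dots,s'_t).
\]
We call $k$ the \emph{head length}. The rule is \emph{$k$-truncated} if $t=0$ and $s_0=0$.
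\end{definition}

Throughout, the rule is fixed and $m>k+t$. Up to scaling, a $k$-truncated rule with $s_1=s_k$ is \emph{$k$-approval}, and $1$-approval is \emph{plurality}. The rules with $k=0$ are \emph{weighted veto} rules.

\subsection{Partial Spatial Voting}

A \emph{partial spatial profile} $\mathbf P$ assigns to each voter $v_j$ a closed interval $P_j$. All positions and endpoints are rational numbers given in binary. A voter is \emph{fixed} if $P_j$ is a single point, and \emph{uncertain} otherwise. A \emph{completion} chooses a point $T_j\in P_j$ for every voter.

\begin{definition}
Let the points $T_j$ be independent and uniformly distributed in the intervals $P_j$. The \emph{winning probability} $\win(\mathbf P,c^*)$ is the probability that candidate $c^*$ wins. The problem $\WP$ asks for this number, given the candidates, $\mathbf P$ and $c^*$.
\end{definition}

\subsection{Approximate Counting}

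A number $\hat Z$ approximates $Z$ \emph{within a factor} $f\ge1$ if $Z/f\le\hat Z\le fZ$. An FPRAS is a randomized algorithm that achieves the factor $1+\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. A quantity that is NP-hard to approximate within a constant factor has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$. All \#P-hardness statements refer to polynomial-time Turing reductions.

\section{$\WP$ with $k$-Truncated Voting Rules}\label{sec:truncated}

In this section we prove that $\WP$ is hard to approximate for every $k$-truncated rule with $k\ge2$. We first define a counting problem for schedules and reduce it to $\WP$. We then develop gadgets for the scheduling problem and use them to encode \textsc{Independent Set}.

\subsection{The Schedule Counting Problem}

Time is divided into \emph{units} $[x,x+1)$ with $x\in\mathbb Z$. A job of length $p$ that starts at time $x$ occupies the $p$ units in $[x,x+p)$.

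\begin{definition}
Fix an integer $p\ge1$. An instance $J$ of $\Sch_p$ consists of a horizon $T$, given in unary, and $n\ge 1$ jobs. Job $j$ has a \emph{window} $[a_j,b_j]\subseteq[1,T]$ with integer endpoints. A \emph{feasible schedule} assigns to each job $j$ an integer start time $S_j\in[a_j,b_j]$ such that $|S_j-S_{j'}|\ge p$ for all $j\ne j'$. The task is to compute the number $Z(J)$ of feasible schedules.
\end{definition}

Thus, job $j$ has release time $a_j$ and deadline $b_j+p$. Jobs are distinguishable even if their windows coincide. Translating all windows does not change $Z(J)$, so we allow negative times when we describe gadgets.

\subsection{Reduction from Schedule Counting to $\WP$}

For $k$-approval, the candidates play the role of the time units.

\begin{lemma}\label{lem:approval}
Let $k\ge1$, and let $J$ be an instance of $\Sch_k$. We can construct in polynomial time a $k$-approval election with $n+1$ voters and $T+2k-1$ equally spaced candidates such that
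\[
\win(\mathbf P,c^*)=\frac{Z(J)}{\prod_{j}(b_j-a_j+1)}.
\]
\end{lemma}

\begin{proof}
Place candidates at the integers $1-k,\dots,T+k-1$, and let $c^*$ be the leftmost one. For an integer $x$ with $1-k\le x\le T$, a voter in $(x+k/2-1,\,x+k/2)$ approves exactly the candidates $x,\dots,x+k-1$. For job $j$ we create a voter with interval $[a_j+k/2-1,\,b_j+k/2]$. Her position determines a uniformly random start time $x\in[a_j,b_j]$. One further voter gets the unit interval for $x=1-k$.

Almost surely, this last voter is the only one who approves any of $1-k,\dots,0$, so $c^*$ has one approval. Hence $c^*$ wins if and only if no candidate is approved twice, i.e., if and only if the start times form a feasible schedule.
\end{proof}

For all other truncated rules we simulate jobs of length two.

\begin{lemma}\label{lem:multi}
Fix a $k$-truncated rule with $s_1>s_k$, and let $J$ be an instance of $\Sch_2$. We can construct in polynomial time an election with $O(n+T)$ voters and candidates, and a rational number $Q>0$, such that
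\[
Z(J)\le Q\cdot\win(\mathbf P,c^*)\le Z(J)+\tfrac1{10}.
\]
More precisely, each feasible schedule corresponds to its own set of winning completions of probability $1/Q$, in which the schedule can be read off from the voters' first choices.
\end{lemma}

\begin{proof}
Note that $k\ge2$. Let $C=s_1+s_k-\gcd(s_1,s_k)$. The greatest common divisor is at most $s_k$ and at most $s_1-s_k$, so
\begin{equation}\label{eq:C}
s_1\le C,\qquad 2s_k\le C,\qquad C<s_1+s_k .
\end{equation}
Choose positive integers $\mu,\mu'$ with $\mu s_1-\mu's_k=C$. Put $\omega=\mu'+2$ and $M=(2\omega+\mu)s_1$. These numbers depend only on the rule. Also, let
\[
\delta=\frac{1}{30k\,(n+T+1)\,(16T)^n\,2^{T+1}} .
\]

\emph{Candidates.} For $x=0,\dots,T+1$ there is a \emph{pivot} $\pi_x$ at position $2x$. For $x=0,\dots,T$ and $y=2x+1$, there are \emph{fillers} at $y\pm i\delta$ for $i\in[k-1]$, and a \emph{wall} of $2k$ candidates at $y\pm i\delta^2$ for $i\in[k]$. The two outermost candidates of a wall are its \emph{guards}. Candidate $c^*$ is at $-5$, and it has companions at $-5-i\delta$ for $i\in[k-1]$.

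We distinguish three kinds of voter positions.
\begin{itemize}
\item For $x\in[T]$, the \emph{heavy zone} of $\pi_x$ is the open interval of length $H=1-(k-1)\delta$ centered at $2x$. A voter there gives $s_1$ to $\pi_x$. Her other points go to fillers between $\pi_x$ and the two adjacent walls.
\item For $y=2x+1$, the interval $(y-\frac12-\frac\delta2,\ y-\frac12-\frac{k\delta^2}2)$ is a \emph{light zone} of $\pi_x$. Its length is $\sigma=(\delta-k\delta^2)/2\ge\delta/4$. A voter there ranks first the $k-1$ fillers between $\pi_x$ and the wall at $y$, and gives $s_k$ to $\pi_x$. The mirror image of this zone about $y$ is a light zone of $\pi_{x+1}$.
\item The interval $(y-\frac12-\frac{k\delta^2}2,\ y-k\delta^2)$ and its mirror image are \emph{blocked}. For a voter there, only $k-1$ fillers can precede the nearer guard, so this guard gets a positive score.
\end{itemize}

\emph{Fixed voters.} We place $2\omega+\mu$ voters at $c^*$, and the same number at every guard. The former give points only to $c^*$ and its companions. The latter give points only to the half of the wall that contains their guard. Thus $c^*$ and all guards have score $M$, and the companions and the other wall candidates have at most $M$.

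For each $x\in[T]$ we place $\omega$ voters at $2x-\frac14$, another $\omega$ voters at $2x+\frac14$, and $\mu'$ voters in one light zone of $\pi_x$. They give $\pi_x$ the score $2\omega s_1+\mu's_k=M-C$. Each of them gives points to the fillers on only one side of $\pi_x$. Hence every filler gets at most $(\omega+\mu')s_1$ points from fixed voters.

\emph{Uncertain voters.} For each job $j$ there is a \emph{job voter} with interval $[2a_j-\frac12,\,2b_j+\frac12]$. For each wall, with center $y$, there is a \emph{buffer voter} with interval $[y-\frac12-\frac\delta2,\ y+\frac12+\frac\delta2]$. No uncertain voter can give points to $c^*$, so its score is always $M$. In particular, no voter is at a blocked position in a winning completion.

Call a completion \emph{regular} if every job voter is in a heavy zone and every buffer voter is in a light zone. For such a completion, let $h_x$ be the number of job voters in the heavy zone of $\pi_x$, and let $l_x\le2$ be the number of buffer voters in its light zones. We claim that $c^*$ wins if and only if
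\begin{equation}\label{eq:pivot}
s_1h_x+s_kl_x\le C\qquad\text{for all }x\in[T].
\end{equation}
These inequalities say that $\pi_1,\dots,\pi_T$ have at most $M$ points, so they are necessary. If they hold, then $h_x\le1$ by~\eqref{eq:C}. Hence a filler gets points from at most two uncertain voters, and its score is at most $(\omega+\mu'+2)s_1\le M$. The pivots $\pi_0$ and $\pi_{T+1}$ get at most $s_k$ points, and the walls get nothing from uncertain voters. This proves the claim.

By~\eqref{eq:C}, condition~\eqref{eq:pivot} holds for $x$ exactly when $h_x=0$ or $(h_x,l_x)=(1,0)$. So each job voter is alone at her pivot and forces both adjacent buffer voters away from it. This is possible if and only if the indices of the chosen pivots differ pairwise by at least two, i.e., form a feasible schedule. In that case $2n$ buffer voters are forced, and the others may use either light zone. Therefore each feasible schedule corresponds to regular winning completions of total volume
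\[
V=2^{T+1-2n}H^n\sigma^{T+1}\ \ge\ 8^{-n}(2\sigma)^{T+1},
\]
and there are no other regular winning completions.

It remains to bound the volume of the irregular winning completions. The interval of a job voter has length at most $2T$. Its part that is neither heavy nor blocked has length at most $(T+1)((k-1)\delta+2k\delta^2)\le k\delta\cdot2T$. For a buffer voter, the unblocked part has length $2\sigma+2k\delta^2\le3\sigma$, and the part that is neither light nor blocked has length $2k\delta^2\le3k\delta\cdot3\sigma$. Summing over the voter who violates regularity, we bound the volume by
\[
(n+T+1)\cdot3k\delta\cdot(2T)^n(3\sigma)^{T+1}\le V/10 .
\]
The lemma follows, where $Q$ is the product of the interval lengths of the uncertain voters divided by $V$.
\end{proof}

\subsection{Links and Ladders}

From now on we fix $p\ge2$. Our instances consist of tightly packed groups of jobs, and any further job fits only between two consecutive groups.

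\begin{definition}
A \emph{link} is a set of jobs together with a \emph{frame} of at least three consecutive time units, such that every feasible schedule of these jobs lies inside the frame and leaves no two consecutive units of the frame idle. For $u,v\in\{0,1\}$, its \emph{weight} $W(u,v)$ is the number of feasible schedules in which the first unit of the frame is idle if $u=1$, and the last unit is idle if $v=1$.
\end{definition}

The value $u=0$ imposes no condition on the first unit, and likewise for $v=0$. A \emph{row} of $r$ links is obtained by placing their frames from left to right, with exactly $p-2$ units between consecutive frames. A row has $r+1$ \emph{slots} of $p$ units each. For $0<i<r$, slot $i$ consists of the last unit of frame $i$, the next $p-2$ units, and the first unit of frame $i+1$. Slot $0$ ends with the first unit of frame $1$, and slot $r$ begins with the last unit of frame $r$. The slots are pairwise disjoint.

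We may add \emph{outer jobs} to a row. The window of an outer job extends from the start of some slot to the start of the same or a later slot.

\begin{lemma}\label{lem:row}
Let $J$ consist of a row of links with weights $W^{(1)},\dots,W^{(r)}$ and a set of outer jobs. For $\mathbf u=(u_0,\dots,u_r)\in\{0,1\}^{r+1}$, let $A(\mathbf u)$ be the number of bijections from the outer jobs to the slots $i$ with $u_i=1$ that respect the windows. Then
\[
Z(J)=\sum_{\mathbf u}A(\mathbf u)\prod_{i=1}^rW^{(i)}(u_{i-1},u_i).
\]
\end{lemma}

\begin{proof}
Suppose an outer job occupies a unit of a frame other than its first or last unit. As $p\ge2$, it then occupies two consecutive units of that frame, which the jobs of the link do not allow. After these interior units are removed, the maximal runs of remaining units from slot $0$ to slot $r$ are exactly the slots. So every outer job occupies a slot.

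Fix the placement of the outer jobs, and let $\mathbf u$ mark the occupied slots. The frames are disjoint, so the links can be scheduled independently, and link $i$ has $W^{(i)}(u_{i-1},u_i)$ admissible schedules.
\end{proof}

We use two kinds of links. A \emph{shuttle} is a single job with window $[0,1]$ and frame $[0,p+1)$. Its weights are
\begin{equation}\label{eq:shuttle}
W(0,0)=2,\qquad W(0,1)=W(1,0)=1,\qquad W(1,1)=0 .
\end{equation}

A \emph{ladder with $\ell$ layers} has the frame $[-2\ell p-1,\ 2\ell p+p+1)$ and $4\ell+1$ jobs. The \emph{center job} has window $[0,0]$. For $i\ge1$ write $o_i=ip+1$. Layer $i\in[\ell]$ consists of four jobs with the windows
\[
[-o_{2i},\,-o_{2i-1}],\qquad[-o_{2i},\,o_{2i-1}],\qquad[-o_{2i-1},\,o_{2i}],\qquad[o_{2i-1},\,o_{2i}].
\]

\begin{lemma}\label{lem:ladder}
The ladder with $\ell\ge1$ layers is a link. Its weights $W_\ell$ can be computed in time polynomial in $\ell$, and they satisfy
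\[
W_\ell(1,1)=2^\ell,\qquad 3^\ell\le W_\ell(0,1)=W_\ell(1,0)\le5\cdot3^\ell,\qquad 5^\ell\le W_\ell(0,0)\le25\cdot5^\ell .
\]
\end{lemma}

\begin{proof}
All jobs run inside the frame. The center job splits the frame into two parts of $2\ell p+1$ units, and each part holds at most $2\ell$ jobs. Hence each part holds exactly $2\ell$ jobs and has exactly one idle unit. The center job separates the two idle units, so the ladder is a link.

Let $h\in\{0,\dots,2\ell\}$ be the number of jobs between the left idle unit and the center job, and define $h'$ similarly on the right. These two numbers determine the set of start times. The $i$-th job to the left of the center, which we call \emph{position} $-i$, starts at $-ip$ if $i\le h$, and at $-o_i$ otherwise. Position $i$ on the right starts at $ip$ if $i\le h'$, and at $o_i$ otherwise. The first unit of the frame is idle if and only if $h=2\ell$, and the last unit is idle if and only if $h'=2\ell$.

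Fix $h$ and $h'$. We count the assignments of jobs to positions. Since $o_i<(i+1)p$, the $4i$ jobs of layers $1,\dots,i$ can use only the $4i$ positions $\pm1,\dots,\pm2i$. By induction on $i$, layer $i$ takes exactly the positions $-2i,\,-(2i-1),\,2i-1,\,2i$. Let $x_i=1$ if $2i-1>h$, and $x_i=0$ otherwise. Define $y_i$ in the same way from $h'$. With jobs as rows and positions as columns, the number of assignments for layer $i$ is
\[
\operatorname{per}\begin{pmatrix}1&x_i&0&0\\1&1&1&0\\0&1&1&1\\0&0&y_i&1\end{pmatrix}=2+x_i+y_i+x_iy_i\in\{2,3,5\}.
\]
Therefore
\[
W_\ell(u,v)=\sum_{h,h'}\ \prod_{i=1}^\ell(2+x_i+y_i+x_iy_i),
\]
where $h$ is restricted to $2\ell$ if $u=1$, and $h'$ is restricted to $2\ell$ if $v=1$. This formula is symmetric, can be evaluated in polynomial time, and gives $W_\ell(1,1)=2^\ell$.

The lower bounds are the terms in which the unrestricted variables are $0$. For the upper bounds, note that exactly $\lceil h/2\rceil$ of the $x_i$ are zero, and that changing one $x_i$ or $y_i$ from $1$ to $0$ multiplies the product by at most $2/3$. So summing over an unrestricted variable costs at most a factor of $\sum_{h\ge0}(2/3)^{\lceil h/2\rceil}=5$.
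\end{proof}

The weights in Lemma~\ref{lem:ladder} favor empty slots. However, the number of occupied slots is the same in all schedules, so we may attach a common factor to every occupied slot without changing any ratio. A factor of $\sqrt{5/2}$ per layer at each occupied end turns the values $5,3,2$ into $5,\,5\sqrt{9/10},\,5$. In this sense a long ladder almost forces its two slots to agree, and a shuttle almost forces them to differ.

\subsection{Hardness Results for Schedule Counting}

Let $G=([\nu],E)$ be a graph with at least one edge, and let $\alpha$ be the size of a maximum independent set. We construct an instance $J_G$ of $\Sch_p$. For an edge $e=\{i,j\}$ with $i<j$, let $D_e=2(j-i+1)$, so that $4\le D_e\le2\nu$. Set
\[
\lambda=2^{14\nu},\qquad R=56\nu^3,\qquad X=R|E|,\qquad L=X^2,\qquad
\varphi_i=\lambda\prod_{e\ni i}\Big(\frac{D_e}{D_e-1}\Big)^{R}\quad(i\in[\nu]).
\]
Let $\ell$ be the smallest even positive integer for which $\eta=(9/10)^{\ell/2}$ satisfies
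\begin{equation}\label{eq:eta}
\eta\cdot(2L\nu)!\cdot50^{4L\nu}\prod_{i=1}^\nu(3\varphi_i)\le1 .
\end{equation}
Put $B=(5/2)^{\ell/2}$, and let $q_i$ be the largest integer with $(9/4)^{q_i}\varphi_i\le B^2$. Since $B^2\ge1/\eta\ge3\varphi_i$, we have $q_i\ge1$. The number $\rho_i=B(2/3)^{q_i}$ satisfies
\begin{equation}\label{eq:rho}
1\le\varphi_i\le\rho_i^2<\tfrac94\varphi_i .
\end{equation}
The integers $R,X,L,\ell$ and $q_i$ are polynomially bounded in $\nu$, and they can be computed in polynomial time.

\paragraph{The row.} For each vertex $i$ there is a \emph{switch} of $4L$ consecutive slots, and the switches appear in the order $1,\dots,\nu$. There is one \emph{anchor} slot before the first switch, one between any two consecutive switches, and one after the last switch. Switch $i$ is joined to each of its two anchors by a ladder with $q_i$ layers. Inside a switch, slots $L$ and $L+1$ are joined by a shuttle, and so are slots $3L$ and $3L+1$. The other $4L-3$ pairs of consecutive slots are joined by ladders with $\ell$ layers.

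\paragraph{The outer jobs.} Each anchor has a job that can start only in this slot. For each edge $\{i,j\}$ with $i<j$ there are $R$ \emph{edge jobs}, whose window extends from slot $L+1$ of switch $i$ to slot $3L$ of switch $j$. Finally, there are $2L\nu-X$ \emph{free jobs}, whose window contains all slots.

\medskip
The instance has polynomial size. Every link has at least one job and at most two idle units, so the horizon is linear in the number of jobs.

In a feasible schedule all anchors are occupied. The occupied slots of switch $i$ form a word $w_i\in\{0,1\}^{4L}$, and these words contain $2L\nu$ ones in total. Let $\Phi_i(w_i)$ be the product of the weights of the $4L+1$ links adjacent to the slots of switch $i$. By Lemma~\ref{lem:row}, the number of schedules with given words is
\[
A(w_1,\dots,w_\nu)\prod_i\Phi_i(w_i),
\]
where $A(w_1,\dots,w_\nu)\le(2L\nu)!$ counts the placements of the edge jobs and the free jobs.

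The two intended states of a switch are the words
\[
w^{(0)}=0^L\,1^{2L}\,0^L\qquad\text{and}\qquad w^{(1)}=1^L\,0^{2L}\,1^L .
\]
A schedule \emph{encodes} the set $S\subseteq[\nu]$ if $w_i=w^{(1)}$ for $i\in S$ and $w_i=w^{(0)}$ for $i\notin S$. Let $Z_S$ be the number of feasible schedules that encode $S$. We measure all counts against the integer
\[
K=(2L\nu-X)!\ \prod_{e\in E}(LD_e)^R\ \prod_{i=1}^\nu\Phi_i(w^{(0)}),
\]
which can be computed in polynomial time by Lemma~\ref{lem:ladder}.

\begin{lemma}\label{lem:bad}
At most $K$ feasible schedules of $J_G$ encode no set.
\end{lemma}

\begin{proof}
Let $|w|$ be the number of ones in $w$, and put $\Psi_i(w)=B^{2|w|}\Phi_i(w)$. Every slot of a switch is adjacent to two links. So $\Psi_i(w)$ is a product of \emph{adjusted weights}, where the weight of a link is multiplied by $B$ for each occupied adjacent slot that is not an anchor. By Lemma~\ref{lem:ladder} and~\eqref{eq:shuttle}, the adjusted weights are as follows.
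\begin{itemize}
\item Consider a ladder inside the switch. If its slots agree, its adjusted weight lies in $[5^\ell,\,25\cdot5^\ell]$, as $2^\ell B^2=5^\ell$. Otherwise it is at most $5\cdot3^\ell B=5\eta\cdot5^\ell$.
\item Consider a shuttle. If its slots differ, its adjusted weight is $B$. Otherwise it is at most $2\le(9/4)^{\ell/2}=\eta B$.
\item Consider a ladder next to an anchor. If its other slot is empty, its adjusted weight lies in $[3^{q_i},\,5\cdot3^{q_i}]$. Otherwise it equals $2^{q_i}B=\rho_i3^{q_i}$.
\end{itemize}
Let $\Lambda_i=5^{\ell(4L-3)}B^2\,9^{q_i}$. Then $\Psi_i(w^{(0)})\ge\Lambda_i$. Using~\eqref{eq:rho}, every word $w$ satisfies
\begin{equation}\label{eq:psi}
\Psi_i(w)\le25^{4L}\rho_i^2\Lambda_i\le25^{4L}\cdot3\varphi_i\cdot\Psi_i(w^{(0)}).
\end{equation}
The words $w^{(0)}$ and $w^{(1)}$ are the only ones in which the slots agree across all inner ladders and differ across both shuttles. For every other word,~\eqref{eq:psi} holds with an additional factor $\eta$ on the right.

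Now let $w_1,\dots,w_\nu$ be the words of a feasible schedule that encodes no set. Since $\sum_i|w_i|=2L\nu=\nu|w^{(0)}|$, the powers of $B$ cancel, and
\[
\prod_i\frac{\Phi_i(w_i)}{\Phi_i(w^{(0)})}=\prod_i\frac{\Psi_i(w_i)}{\Psi_i(w^{(0)})}\le\eta\cdot25^{4L\nu}\prod_i(3\varphi_i).
\]
There are at most $2^{4L\nu}$ choices for the words, and each allows at most $(2L\nu)!$ placements of the outer jobs. By~\eqref{eq:eta}, the number of such schedules is at most $\prod_i\Phi_i(w^{(0)})\le K$.
\end{proof}

Next, we estimate the number of schedules that encode a given set $S$. Let $e(S)$ denote the number of edges with both endpoints in $S$.

\begin{lemma}\label{lem:good}
Every $S\subseteq[\nu]$ satisfies $Z_S\le57^\nu\lambda^{|S|-e(S)}K$. If $S$ is independent, then $Z_S\ge2^{-6\nu}\lambda^{|S|}K$.
\end{lemma}

\begin{proof}
We first compare the two states of a switch. In both states the shuttles have weight $1$, so
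\begin{align*}
\Phi_i(w^{(1)})&=W_{q_i}(1,1)^2\;W_\ell(1,1)^{2L-2}\;W_\ell(0,0)^{2L-1},\\
\Phi_i(w^{(0)})&=W_{q_i}(1,0)^2\;W_\ell(0,0)^{2L-2}\;W_\ell(1,1)^{2L-1}.
\end{align*}
The quotient is $\frac{W_\ell(0,0)}{W_\ell(1,1)}\big(\frac{W_{q_i}(1,1)}{W_{q_i}(1,0)}\big)^2$, which lies in $[\rho_i^2/25,\,25\rho_i^2]$ by Lemma~\ref{lem:ladder}. By~\eqref{eq:rho},
\begin{equation}\label{eq:ratio}
\Phi_i(w^{(1)})=\theta_i\,\varphi_i\,\Phi_i(w^{(0)})\qquad\text{for some }\theta_i\in[\tfrac1{25},\,57].
\end{equation}

We now count the placements of the outer jobs. Let $z_i=1$ if $i\in S$, and $z_i=0$ otherwise. Consider an edge job for $e=\{i,j\}$. Its window contains $(2-z_i)L$ occupied slots of switch $i$, $(2-z_j)L$ occupied slots of switch $j$, and $2L$ occupied slots of every switch in between. In total, it can use $L(D_e-z_i-z_j)\ge2L$ slots.

Place the $X$ edge jobs one by one. Each of them finds fewer than $X$ of its slots taken, and $(1-\frac X{2L})^X\ge1-\frac{X^2}{2L}=\frac12$. So the number of placements of the edge jobs is
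\[
\theta\prod_{e=\{i,j\}\in E}\big(L(D_e-z_i-z_j)\big)^R\qquad\text{for some }\theta\in[\tfrac12,1].
\]
The free jobs then fill the remaining slots in $(2L\nu-X)!$ ways.

For $z_i,z_j\in\{0,1\}$ we have the identity
\[
\frac{D_e-z_i-z_j}{D_e}=\Big(\frac{D_e-1}{D_e}\Big)^{z_i+z_j}\gamma_e^{\,z_iz_j},\qquad\text{where }\gamma_e=1-\frac1{(D_e-1)^2}.
\]
By the choice of $\varphi_i$, the powers of $(D_e-1)/D_e$ cancel against~\eqref{eq:ratio}. We obtain
\[
\frac{Z_S}{K}=\theta\cdot\prod_{i\in S}\theta_i\cdot\lambda^{|S|}\prod_{e\subseteq S}\gamma_e^R .
\]
The upper bound follows from $\gamma_e^R\le\exp(-R/(4\nu^2))\le1/\lambda$. If $S$ is independent, the last product is empty, and the lower bound follows from $2\cdot25^\nu\le2^{6\nu}$.
\end{proof}

Combining the last two lemmas, we can read off $\alpha$ from the number of schedules.

\begin{lemma}\label{lem:gap}
We have $2^{-6\nu}\lambda^\alpha K\le Z(J_G)\le2^{7\nu}\lambda^\alpha K$. Moreover, at least $3/4$ of the feasible schedules encode a set $S$ with $|S|-e(S)=\alpha$.
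\end{lemma}

\begin{proof}
The lower bound is Lemma~\ref{lem:good} for a maximum independent set. Deleting one endpoint of each edge inside a set $S$ leaves an independent set, so $|S|-e(S)\le\alpha$. Summing over all $2^\nu$ sets and adding the bound of Lemma~\ref{lem:bad} gives $Z(J_G)\le(114^\nu\lambda^\alpha+1)K\le2^{7\nu}\lambda^\alpha K$.

In the same way, at most $2^{7\nu}\lambda^{\alpha-1}K=2^{-7\nu}\lambda^\alpha K$ schedules encode either no set or a set with $|S|-e(S)<\alpha$. This is at most a fraction $2^{-\nu}\le1/4$ of all feasible schedules.
\end{proof}

\begin{theorem}\label{thm:sched}
For every fixed $p\ge2$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate $\Sch_p$ within a factor of $2^{n^{1-\varepsilon}}$, even for feasible instances with horizon $T=O(n)$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Independent Set}, which asks whether $\alpha\ge a$ for a given integer $a$. Let $Y=2^{-7\nu}\lambda^aK$. By Lemma~\ref{lem:gap}, we have $Z(J_G)\ge2^\nu Y\ge4Y$ if $\alpha\ge a$, and $0<Z(J_G)\le Y$ otherwise.

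Let $n_0$ be the number of jobs in $J_G$, and let $J$ consist of $N=n_0^{\lceil1/\varepsilon\rceil}$ copies of $J_G$ in consecutive disjoint time ranges. Then $J$ has $n=Nn_0$ jobs, its horizon is $O(n)$, and $Z(J)=Z(J_G)^N$. The two cases are now separated by a factor of $4^N$. As $n^{1-\varepsilon}<N$, an approximation within $2^{n^{1-\varepsilon}}$ distinguishes them.
\end{proof}

Together with the two reductions to $\WP$, this yields our main result.

\begin{theorem}\label{thm:main}
Fix a $k$-truncated rule with $k\ge2$, and let $\varepsilon\in(0,1)$. It is NP-hard to approximate $\WP$ within a factor of $2^{(n+m)^{1-\varepsilon}}$, even for instances with positive winning probability. For $k$-approval this holds even if the candidates are equally spaced.
\end{theorem}

\begin{proof}
If $s_1=s_k$, apply Lemma~\ref{lem:approval} to the instances of Theorem~\ref{thm:sched} with $p=k$. If $s_1>s_k$, apply Lemma~\ref{lem:multi} to those with $p=2$. In both cases, a feasible instance $J$ with $n'$ jobs becomes an election with $n+m=O(n')$, and a known multiple of the winning probability lies between $Z(J)$ and $2Z(J)$. An approximation as in the statement therefore approximates $Z(J)$ within $2^{O(n'^{\,1-\varepsilon})}$. For large $n'$ this factor is at most $2^{n'^{\,1-\varepsilon/2}}$, and Theorem~\ref{thm:sched} applies with $\varepsilon/2$.
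\end{proof}

The same instances show that typical winning scenarios are hard to generate.

\begin{corollary}\label{cor:sample}
Fix a $k$-truncated rule with $k\ge2$. Suppose that a randomized polynomial-time algorithm, given any instance with $\win(\mathbf P,c^*)>0$, outputs a ranking profile whose distribution is within total variation distance $1/2$ of the distribution of the voters' rankings conditioned on $c^*$ winning. Then $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

\begin{proof}
Run the algorithm on the election that Lemma~\ref{lem:approval} or Lemma~\ref{lem:multi} constructs from $J_G$. Under the conditional distribution, each feasible schedule is read off from the rankings with probability at least $\frac{10}{11Z(J_G)}$. By Lemma~\ref{lem:gap}, we obtain a set $S$ with $|S|-e(S)=\alpha$ with probability at least $\frac{10}{11}\cdot\frac34>\frac23$. Hence the algorithm yields such a set with probability at least $1/6$. Deleting one endpoint of each edge inside $S$ gives a maximum independent set. We accept only if we find an independent set of the required size, which puts \textsc{Independent Set} in RP.
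\end{proof}

\section{$\WP$ with Almost Constant Voting Rules}

We now complete the picture for all almost constant rules. We use the following two results.
\begin{itemize}
\item[(a)] There is an FPRAS for the number of common bases of two matroids of the same rank on the same ground set, given by independence oracles~\cite{openai}; see also~\cite{chenliu}.
\item[(b)] Counting perfect matchings in monotone bipartite graphs is \#P-complete~\cite[Theorem~1.1]{liumeng}.
\end{itemize}
In a monotone graph, one side can be ordered in polynomial time so that every vertex of the other side is adjacent to an interval~\cite{djm}. We view these intervals as windows of unit-length jobs. Thus, (b) implies that $\Sch_1$ is \#P-hard.

\begin{theorem}\label{thm:class}
Fix an almost constant rule with head length $k$.
\begin{enumerate}
\item If $k=0$, then $\WP$ can be solved exactly in polynomial time.
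\item If $k=1$, then $\WP$ is \#P-hard and has an FPRAS.
\item If $k\ge2$, then $\WP$ is \#P-hard, and for every $\varepsilon\in(0,1)$ it is NP-hard to approximate within a factor of $2^{(n+m)^{1-\varepsilon}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the hardness claims. The problem $\Sch_1$ reduces to $\Sch_p$ for every $p$: replace each window $[a,b]$ by $[2pa,2pb]$, and add a job with the single start time $2px+p$ for each $x\in[T]$. The original jobs can then start only at multiples of $2p$, so the number of schedules is unchanged. By (b) and Lemmas~\ref{lem:approval} and~\ref{lem:multi}, $\WP$ is \#P-hard for every $k$-truncated rule with $k\ge1$. In the case of Lemma~\ref{lem:multi} we recover $Z(J)$ by rounding.

For a general rule with $k\ge1$, take an election for the truncated rule $(s_1-s_0,\dots,s_k-s_0,0,\dots,0)$. Add $t$ candidates so far away that every voter ranks them last. Under the general rule, the score of every original candidate increases by $ns_0$, and the new candidates get less than $ns_0$. So the winning probability is unchanged, and both the \#P-hardness and Theorem~\ref{thm:main} carry over.

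We turn to the algorithms. Subtract $s_0$ from all entries of the score vector. The fixed voters contribute known scores, and almost surely no uncertain voter is equidistant from two candidates. Call the $t$ leftmost and the $t$ rightmost candidates \emph{extreme}. The last $t$ places of every ranking are taken by extreme candidates. Cut the line at the midpoints of all pairs of extreme candidates. This gives a constant number of \emph{districts}, and the district of a voter determines her last $t$ places.

If $k=0$, all scores are determined by the numbers $n_D$ of uncertain voters in the districts $D$. There are polynomially many vectors $(n_D)$. As in~\cite{hazon}, we compute their probabilities by adding one voter at a time, and we sum over the vectors for which $c^*$ wins.

Let $k=1$. The \emph{cell} of a candidate is the interval of positions at which it is ranked first. Call a candidate \emph{special} if it is extreme, if it is $c^*$, or if its cell contains a cut point. Call the other candidates \emph{ordinary}. We refine the districts by also cutting at the endpoints of the cells of special candidates. The number of districts remains constant. Each district now either lies inside the cell of a special candidate or is a union of cells of ordinary candidates. By a \emph{piece} we mean a district of the first kind or the cell of an ordinary candidate.

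It suffices to approximate, for each vector $(n_D)$, the probability that this vector occurs and $c^*$ wins. The vector determines the scores of all special candidates, and we discard it if one of them beats $c^*$. For an ordinary candidate, not beating $c^*$ is an upper bound on the number of uncertain voters in its cell. We discard the vector if such a bound is negative. Up to a known factor, the desired probability is
\begin{equation}\label{eq:sum}
\sum_f\ \prod_j g_{j,f(j)}.
\end{equation}
Here $f$ ranges over the assignments of uncertain voters to pieces that put $n_D$ voters in each district $D$ and obey the upper bounds. The number $g_{j,I}$ is the length of $P_j\cap I$, scaled by a common denominator to an integer.

We remove the weights by the standard path gadget (cf.~\cite{valiant}). For each $g_{j,I}>0$, take an acyclic multigraph of size $O(1+\log g_{j,I})$ with exactly $g_{j,I}$ paths from voter $j$ to piece $I$. Form a bipartite multigraph with the uncertain voters on the left and the pieces on the right. Every internal node of a gadget gets a left copy and a right copy, joined by an edge. Every arc becomes an edge from the left copy of its tail to the right copy of its head. An edge set that covers each voter and each copy exactly once selects one path from each voter to a piece, and by acyclicity it matches all other internal nodes to themselves.

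Consequently,~\eqref{eq:sum} is the number of edge sets that satisfy two conditions.
\begin{enumerate}
\item[(i)] Every left vertex has exactly one edge.
\item[(ii)] Every right copy has exactly one edge, every piece obeys its upper bound, and the pieces of each district $D$ have $n_D$ edges in total.
\end{enumerate}
We can test by a flow computation whether such a set exists. If it does, then (i) describes the bases of a partition matroid, and (ii) describes the bases of a direct sum of truncated partition matroids, of the same rank. So (a) gives an FPRAS for~\eqref{eq:sum}. We amplify its success probability by taking medians, and add up the estimates over all vectors $(n_D)$.
\end{proof}

\section{Conclusion}

On the line, every fixed truncated rule allows us to find the possible winners efficiently. We showed that, assuming $\mathrm{NP}\ne\mathrm{RP}$, plurality is the only one of these rules whose winning probabilities have an FPRAS. The obstacle is already present in single-machine scheduling with jobs of length two.

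Several questions remain. Our classification does not cover rules that are not almost constant, such as Borda. Lemma~\ref{lem:multi} places some candidates exponentially close to each other, and we do not know whether this can be avoided for all truncated rules with $s_1>s_k$. Finally, ladders rely on nested windows. It would be interesting to know whether $k$-approval admits an FPRAS when all voters' intervals have the same length.

\end{document}
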